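# Which Consensus Does the Discriminator Select? A Dichotomy in Adversarial Federated Knowledge Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated knowledge distillation (KD), clients with black-box models learn from one another by exchanging outputs on unlabeled public data. The `FedAL` algorithm of Han, Shi, and Huang adds a discriminator that guesses which client produced an output, and the clients try to defeat it. Every consensus, right or wrong, is an equilibrium of this game. In this paper, we study which equilibrium gradient play selects, for unrestricted client models and a best-responding discriminator. First, we show that the game conserves the pooled distribution of outputs, and therefore reduces to a linear diffusion. With two classes, label-skewed clients reach an exact consensus whose risk is at most their average initial risk. For $N$ clients with Dirichlet($\alpha$) skew on a symmetric task, its excess error is $O(1/N)$ uniformly in $\alpha$, whereas every rule that aggregates outputs one input at a time has excess error $\Omega(\min\{1,1/(\alpha^2N)\})$. With three or more classes the guarantee fails completely. For any distinct label skews, however small, nearly perfect clients can converge to a confident consensus whose confusion matrix approximates any prescribed one that preserves class frequencies. In particular, accuracy can fall from nearly one to nearly zero.

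## I. Introduction

Clients that keep their data and architectures private can still collaborate by sharing predictions. In `FedMD` [2], the server averages the clients' logits on public inputs, and each client distills from the average. When the clients have very different label distributions, this average can be a poor teacher.

Han, Shi, and Huang [1] address the problem with adversarial learning (AL). Their server trains a discriminator that receives a model output, without the input, and predicts the index of the client. The clients follow the discriminator's gradients so as to become indistinguishable. The authors explain the resulting gains by a two-step intuition [1, Sec. IV-D]: alignment removes the biases of the local models, after which their average is closer to the truth.

This game differs from a generative adversarial network in that it contains no real data. All $N$ distributions move, and the payoff gives no preference to a correct consensus over an incorrect one. Any benefit must come from the path that training takes.

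**Key question**: *Which consensus does the discriminator select, and is it better than the models from which the clients started?*

There are two challenges. First, the dynamics couple all clients nonlinearly through the discriminator. Second, accuracy depends on which input receives which output, so convergence of the output distributions does not determine it. We overcome the first challenge with a conservation law, and the second by constructing quantities that are exactly or nearly constant along the trajectory of each input.

Our contributions are the following.

- *Conservation law*: The game only redistributes outputs among clients and inputs. Each client's output distribution converges to the mixture of the initial ones (Theorem IV.1).
- *Two classes*: We find the limit explicitly. Under label skew it is the best possible redistribution of the pooled outputs (Theorem V.1). Under strong Dirichlet skew it outperforms every per-input aggregation rule (Theorem V.2).
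- *Mild skew*: For any number of classes and a fixed regular task, the limit equals the `FedMD` average up to second order in the skew (Theorem V.3).
- *Three or more classes*: Our main result characterizes the confusion matrices that the game can produce from nearly perfect label-skewed clients. They are exactly those with equal marginals (Theorem V.6). Thus the intuition of [1] is a theorem for two classes and fails for three.

## II. Related Work

Theory for federated KD mostly concerns averaging. Kovalchuk et al. [3] bound the error of a weighted teacher and its effect on the student. Achanta and Reed [4] observe experimentally that distillation without labels can drift to a wrong agreement. Neither work involves a discriminator. The analysis in [1] treats equilibria, generalization, and gradient norms, but does not identify the limit of training. Correcting label shift with unlabeled data is a classical idea [5].

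The discriminator's best response goes back to Goodfellow et al. [6]. The closest dynamical result is that of Huang and Zhang [7], whose idealization of training we adopt. They prove that one generator converges in distribution to a fixed target, through a nonlinear Fokker–Planck equation. Tong et al. [8] study the stability of alignment under pairwise discriminators. Zhao et al. [9] show that aligned representations can have large error. Their result concerns the existence of harmful alignments, whereas we show that training reaches one from nearly perfect models. Table I summarizes the comparison.

**Table I. Results on adversarial alignment.**

| Ref. | Setting | Conclusion |
|---|---|---|
| [1] | $N$ moving clients | Equilibria and stationarity |
| [7] | One generator, fixed target | Convergence in distribution |
| [8] | Pairwise discriminators | Alignment preserved; local convergence |
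| [9] | Static alignment | Harmful alignments exist |
| This paper | $N$ moving clients | Limit distribution and accuracy of the limit |

After our reduction, each client follows the heat-flow map of Otto and Villani [10] and Kim and Milman [11]. This map agrees with optimal transport in dimension one and after linearization [14], but not in general [12], [13]. Our path-length estimate follows the idea of [10]. The counterexample uses two further classical ideas: diffusion in thin tubes approximates diffusion on a graph [15], and Rokhlin towers allow an aperiodic map to imitate a prescribed process. To our knowledge, the accuracy of the limit of this game has not been studied before.

## III. Problem Formulation and Preliminaries

### A. Problem Formulation

There are $N\ge2$ clients and $K\ge2$ classes. A *task* is the law of a labeled sample $(X,Y)$. Public inputs have the law of $X$. Logits lie in
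$$H=\Big\{z\in\mathbb R^K:\sum_k z_k=0\Big\},$$
which the softmax $\psi$ maps bijectively onto the open simplex. Client $n$ has a model $f_n$ with values in $H$. As in [1], the goal is a small average risk
$$\frac1N\sum_{n=1}^N\mathbb E\,\ell(Y,f_n(X)).\tag{1}$$

The Bayes logit $f^*$ is defined by $\psi_k(f^*(x))=\mathbb P(Y=k\mid X=x)$. Suppose that a client's data have the task's class-conditional distributions, but class prior $\pi_n$ in place of the global prior $\pi$. Its Bayes-optimal model is then
$$f_n=f^*+b_n,\tag{2}$$
where $b_n$ is the projection of $\log(\pi_n/\pi)$ onto $H$. We call such clients *label-skewed*.

**Assumption III.1 (Output densities).** Initially, each $f_n(X)$ has a smooth, strictly positive density $\mu_n$ on $H$.

This assumption is in force throughout. We call $\rho=\frac1N\sum_n\mu_n$ the *pooled density* and write $\|\cdot\|$ for the norm of $L^2(\rho)$. The Poincaré constant $C_P\in(0,\infty]$ is the least constant with $\operatorname{Var}_\rho\varphi\le C_P\|\nabla\varphi\|^2$ for all $\varphi$.

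### B. The Min-Max Game

In [1, Game IV.1], the discriminator maps an output $z$ to a probability vector $h(z)$ over clients. It maximizes $\frac1N\sum_n\mathbb E\log h_n(f_n(X))$, and client $n$ minimizes the $n$th summand. Pointwise maximization gives the best response
$$h_n=\frac{\mu_n}{N\rho}.\tag{3}$$

Any models with equal output densities form an equilibrium with the constant discriminator. Such models need not agree: take $f_2=-f_1$ with $f_1(X)$ symmetric. The pointwise agreement asserted in [1, Theorem IV.4] comes from using the output vector in place of its density in (3). We do not rely on it.

## IV. The Adversarial Flow

### A. Dynamics

In `FedAL`, the server sends client $n$ the gradient of $\log h_n$ with respect to its logits. We study the *adversarial flow*
$$\partial_t f_n(x,t)=-\nabla\log h_n\big(f_n(x,t),t\big),\tag{4}$$
where $h(\cdot,t)$ is the best response to the current models. A *solution* satisfies (4) for almost every $x$ and all $t\ge0$, with output densities $\mu_n(z,t)$ that are smooth and positive on $H\times[0,\infty)$. We write $f_n^\infty$ for the limit of $f_n(\cdot,t)$ when it exists.

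The model assumes infinitely many public inputs and unrestricted function classes. It omits local training and the KD and less-forgetting terms of `FedAL`. Our results therefore concern the game itself, and the game followed by averaging.

### B. Conservation Law

**Theorem IV.1 (Conservation and linearization).** *The adversarial flow has a unique solution, and its pooled density equals $\rho$ at all times. For each $n$, the ratio $u_t=\mu_n(\cdot,t)/\rho$ solves the linear equation*
$$\partial_tu=\mathcal Lu,\qquad \mathcal Lu:=\rho^{-1}\operatorname{div}(\rho\nabla u),\tag{5}$$
*and $\|u_t-1\|\to0$. If $C_P<\infty$, then $f_n^\infty(X)$ exists almost surely, has density $\rho$, and*
$$\mathbb E\int_T^\infty|\partial_tf_n(X,t)|\,dt\le\int_T^\infty\|\nabla u_t\|\,dt\le\sqrt{C_P}\,e^{-T/C_P}\|u_0-1\|.\tag{6}$$

All proofs are in the supplementary material.

**Remark**: The game cannot change how often the clients, taken together, predict each class. It removes the differences between their output distributions and retains any bias of the pool.

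## V. Theoretical Analysis

We now evaluate the limit, first for two classes, then for mild skew, and finally for general multi-class tasks.

### A. Two Classes

For $K=2$, we identify $z\in H$ with the number $z_1-z_2$. Let $F_n$ and $\bar F$ be the distribution functions of the initial $\mu_n$ and of $\rho$.

**Theorem V.1 (Two-class limit).** *Let $K=2$.*

*(a) The flow converges almost surely to*
$$f_n^\infty=\bar F^{-1}\circ F_n\circ f_n.\tag{7}$$
*The average classification error of the limits is at most three times that of the initial models.*

*(b) Suppose each $f_n$ is a strictly increasing function of $f^*$. Then all the limits coincide. They minimize (1) among all families of models with pooled density $\rho$, for every loss such that $\ell(1,\cdot),\ell(2,\cdot)\in L^1(\rho)$ and $\ell(1,\cdot)-\ell(2,\cdot)$ is non-increasing. In particular, the risk of the consensus is at most the initial average risk.*

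Part (b) covers label skew combined with client-specific monotone miscalibration. It applies to the 0–1 loss and to cross-entropy.

We next compare the game with averaging in the Dirichlet model used in the experiments of [1]. A *per-input rule* predicts a label by applying a measurable function to $(f_1(x),\dots,f_N(x))$. The function may depend on the task and on $\alpha$, but not on the realized client priors. Logit averaging, probability averaging, voting, and entropy weighting are examples.

**Theorem V.2 (Separation from per-input aggregation).** *Let $K=2$, and let $Z=f^*(X)$ have an even, smooth, positive density. Let the clients be label-skewed with independent $\mathrm{Dirichlet}(\alpha,\alpha)$ priors. There are constants $c,C>0$, depending only on the task, such that:*

*(a) The limit of the flow has expected excess error at most $\min\{1/(2\sqrt N),\,C/N\}$.*

*(b) Every per-input rule has expected excess error at least*
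$$\tfrac12\,\mathbb E\Big[\tanh\big(|Z|/2\big)\big(1-\alpha\sqrt N|Z|\big)_+\Big]\ge c\min\Big\{1,\frac1{\alpha^2N}\Big\}.\tag{8}$$

**Remark**: Excess error is measured from the Bayes error. If $N\to\infty$ and $\alpha^2N\to0$, the game approaches the Bayes error, while (8) shows that no per-input rule does better than chance. The convergence time is not claimed to be uniform in $\alpha$. However, the limit (7) can be computed directly by exchanging the functions $F_n$.

### B. Mild Skew

**Theorem V.3 (First-order agreement with `FedMD`).** *Let $K\ge2$. Suppose $f^*(X)$ has a smooth density $e^{-V}$ with a finite Poincaré constant, and that $\nabla V$ and $\nabla^2V$ are bounded. For label-skewed clients, let $\bar b=\frac1N\sum_nb_n$, and suppose $\epsilon:=\max_n|b_n-\bar b|\le1$. Then*
$$\mathbb E\Big|f_n^\infty(X)-\frac1N\sum_mf_m(X)\Big|\le C\epsilon^2\quad\text{for every }n,$$
*where $C$ depends only on the task.*

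Thus the discriminator reproduces logit averaging to first order, although it never learns which outputs belong to the same input. We show next that this is not uniform over tasks.

### C. Three or More Classes

When $\dim H\ge2$, two clients' outputs can be close in $H$ but far apart along the set where $\rho$ is concentrated. We exploit this with the following geometry.

**Definition V.4 (Comb).** Let $\beta_1,\dots,\beta_N\in H$ and $0<\lambda\le\frac12$. Take a smooth injective unit-speed curve $\gamma:[0,1]\to H$ and a point $o$. Let $I_j$ be the segment from $\gamma(0)$ to $o-\beta_j$. The curves $\gamma+\beta_m$ are the *teeth*, and the $N^2$ segments $I_j+\beta_m$ form the *base*. These data are a *$\lambda$-comb* if:

- the teeth are pairwise disjoint;
- each $I_j$ has length in $(0,\lambda]$ and leaves $\gamma(0)$ at an obtuse angle to $\gamma'(0)$;
- each $I_j+\beta_m$ meets the teeth only at $\gamma(0)+\beta_m$.

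Let $S$ be uniform on $[0,1]$. With probability $1-\lambda$, put $G=\gamma(S)$. Otherwise, let $G$ be uniform on a uniformly chosen $I_j$. The *comb models of thickness $\delta$* are $f_n=G+\delta\xi+\beta_n$, where $\xi$ is an independent standard Gaussian vector in $H$. They satisfy Assumption III.1.

Each client starts on its own tooth and must end spread over all the teeth. Most of its outputs therefore slide down to the base and climb another tooth in reverse order. The resulting position is given by the tent map
$$\tau(s)=\max\Big\{1-\frac{Ns}{N-1},\ Ns-(N-1)\Big\}.$$

**Lemma V.5 (Folding).** *For every $N$ and $\eta>0$ there is $\lambda>0$ with the following property. For every $\lambda$-comb and all sufficiently small $\delta$, the flow from the comb models converges. For each $n$, with probability at least $1-\eta$, we have $G=\gamma(S)$ and*
$$|f_n^\infty-\gamma(S')-\beta_m|\le\sqrt\delta$$
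*for some $m$ and some $S'\in[0,1]$ with $|S'-\tau(S)|\le\eta$.*

The map $\tau$ is the same for every client, so the clients make the same mistakes. Routing the tooth through the decision regions gives our main result.

**Theorem V.6 (Every frequency-preserving confusion occurs).** *Let $K\ge3$, and let $b_1,\dots,b_N\in H$ be distinct. Let $Q$ be a distribution on $\{1,\dots,K\}^2$ with equal marginals, and let $0<\epsilon<\frac12$. There are a task and a labeling $Y'=Y'(X)$ such that:*

*(a) The clients $f_n=f^*+b_n$ satisfy Assumption III.1, and their flow converges almost surely.*

*(b) With probability at least $1-\epsilon$, simultaneously for all $n$,*
$$\psi_Y\big(f_n(X)\big)\ge1-\epsilon\quad\text{and}\quad\psi_{Y'}\big(f_n^\infty(X)\big)\ge1-\epsilon.\tag{9}$$

*(c) The law of $(Y,Y')$ is within $\epsilon$ of $Q$ in total variation.*

*Conversely, if (a)–(c) can be met for a distribution $Q$ and every $\epsilon$, then $Q$ has equal marginals. For $K=2$, such a $Q$ must be diagonal.*

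Theorem V.6 has the following consequences.

- **Complete loss of accuracy**: Take $Q$ uniform on the pairs $(k,k+1\bmod K)$. Every client's accuracy falls from at least $1-\epsilon$ to at most $2\epsilon$. The skews $b_n$ may be arbitrarily small.
- **Later averaging does not help**: Each set $\{\psi_k\ge1-\epsilon\}$ is convex. On the event (9), the logit average and the probability average predict $Y$ before the game and $Y'$ after it.
- **The usual diagnostics indicate success**: In the limit, the discriminator is exactly at chance, and the clients agree confidently on all but an $\epsilon$ fraction of inputs.
- **Distance from optimal transport**: Some coupling of $\mu_n$ and $\rho$ moves no point farther than $\max_m|b_n-b_m|$. For the cyclic $Q$ above, the heat-flow map moves most points a distance that diverges as $\epsilon\to0$.

## VI. Conclusion

We have studied which consensus the discriminator of `FedAL` selects. The game conserves the pooled outputs and redistributes them by a heat flow. For label-skewed clients with two classes, this redistribution is optimal, and it can outperform all per-input aggregation. With three or more classes, it can produce any confusion that preserves class frequencies. The latter is a worst-case result, which uses thin output distributions and a discriminator able to resolve them. We have not analyzed the flow in which KD and AL act simultaneously, and the KD weight needed to prevent folding remains open.

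## VII. Supplementary Material

### A. Preliminaries

The first result is the standard heat-semigroup theory of a complete weighted manifold of finite volume.

**Proposition VII.1 ([16, Chs. 7, 8, 11]).** *Let $\rho$ be a smooth positive probability density on $H$. The operator $\mathcal L$ is essentially self-adjoint on $C_c^\infty$ in $L^2(\rho)$. Its form domain is $\{\varphi:\|\varphi\|+\|\nabla\varphi\|<\infty\}$, in which $C_c^\infty$ is dense. Its semigroup satisfies $P_t1=1$. For bounded, smooth, positive $u_0$, the function $P_tu_0$ is smooth and positive on $H\times[0,\infty)$, and it is the only bounded solution of (5) starting from $u_0$.*

**Proposition VII.2 ([17, Prop. 8.1.8]).** *Let $\mu_t$, $0\le t\le T$, be a weakly continuous curve of probability measures with $\partial_t\mu+\operatorname{div}(\mu v)=0$. Suppose $v$ is smooth on $H\times[0,T]$ and $\int_0^T\!\int|v|\,d\mu_t\,dt<\infty$. Then the flow of $v$ exists on $[0,T]$ from $\mu_0$-almost every point and carries $\mu_0$ to $\mu_t$.*

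When a client $n$ is fixed, we write $Z_t=f_n(X,t)$ and $v=-\nabla u/u$.

### B. Proof of Theorem IV.1

Consider any solution. Let $\rho_t$ be its pooled density and put $u^{(n)}=\mu_n(\cdot,t)/\rho_t$. By (3), the continuity equation for (4) is
$$\partial_t\mu_n=\operatorname{div}\big(\mu_n\nabla\log u^{(n)}\big)=\operatorname{div}\big(\rho_t\nabla u^{(n)}\big).$$
Since $\sum_nu^{(n)}=N$, summing over $n$ gives $\partial_t\rho_t=0$. Each $u^{(n)}\in(0,N)$ is then a bounded solution of (5), so it equals $P_tu_0^{(n)}$. This determines the smooth velocity fields, and hence the trajectories.

For existence, define $u_t^{(n)}=P_tu_0^{(n)}$. These functions sum to $N$. For each of them, $u\rho$ solves the continuity equation with velocity $v$, and
$$\int_0^T\!\!\int|v|\,u\,d\rho\,dt\le\int_0^T\|\nabla u_t\|\,dt<\infty,$$
because $\frac d{dt}\|u_t-1\|^2=-2\|\nabla u_t\|^2$. Proposition VII.2 provides trajectories with these densities, and they solve (4).

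The kernel of $\mathcal L$ consists of the constants, so the spectral theorem gives $\|u_t-1\|\to0$. If $C_P<\infty$ and $u_t\not\equiv1$, then
$$-\frac d{dt}\|u_t-1\|=\frac{\|\nabla u_t\|^2}{\|u_t-1\|}\ge\frac{\|\nabla u_t\|}{\sqrt{C_P}}\ge\frac{\|u_t-1\|}{C_P}.$$
Integration gives (6). Almost every trajectory thus has finite length, and its limit has density $\rho$. ∎

We record a consequence for later use. Let $\Phi(z,t)$ be locally Lipschitz. Since $Z_t$ has density $u_t\rho$, the point $(Z_t,t)$ is almost surely a differentiability point of $\Phi$ for almost every $t$. The chain rule gives
$$\mathbb E\big|\Phi(Z_{t_2},t_2)-\Phi(Z_{t_1},t_1)\big|\le\int_{t_1}^{t_2}\!\!\int\big|u\,\partial_t\Phi-\nabla u\cdot\nabla\Phi\big|\,d\rho\,dt.\tag{10}$$

### C. Proof of Theorem V.1

(a) Trajectories of a smooth scalar differential equation do not cross. If $F_{n,t}$ is the distribution function at time $t$, it follows that $F_{n,t}(f_n(x,t))=F_n(f_n(x))$. By Theorem IV.1, $F_{n,t}\to\bar F$ uniformly. Since $\bar F$ is a homeomorphism from $\mathbb R$ to $(0,1)$, we obtain (7).

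Let $r_n=\mathbb P(f_n(X)>0)$, let $e_n$ be the initial error of client $n$, and let $\bar r,\bar e$ be their averages. The events $\{f_n>0\}$ and $\{f_n^\infty>0\}$ are nested, with probabilities $r_n$ and $\bar r$. So the error changes by at most $|r_n-\bar r|$. Since $|r_n-\mathbb P(Y=1)|\le e_n$, we have $|r_n-\bar r|\le e_n+\bar e$. The final average error is therefore at most $3\bar e$.

(b) Here $F_n(f_n(x))=\mathbb P(f^*(X)\le f^*(x))$ does not depend on $n$. The common limit $f^\infty$ is a non-decreasing function of $p(x)=\mathbb P(Y=1\mid X=x)$.

Let $g_1,\dots,g_N$ be any models with pooled density $\rho$, and let $M$ be an independent uniform client index. With $\Delta=\ell(1,\cdot)-\ell(2,\cdot)$, their average risk is
$$\int\ell(2,\cdot)\,d\rho+\mathbb E\big[p(X)\,\Delta(g_M(X))\big].$$
The laws of the two factors in the last term are fixed. By the Hardy–Littlewood rearrangement inequality, the expectation is least when the factors are oppositely ordered. This is the case for $g_n=f^\infty$. ∎

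### D. Proof of Theorem V.2

The excess error of a classifier is the expectation of $\tanh(|Z|/2)$ over the event that it differs from the Bayes classifier. The global prior is uniform. Hence the $b_n$ are independent with density proportional to $e^{-W}$, where $W(b)=2\alpha\log\cosh(b/2)$.

(a) Let $F$ be the distribution function of $Z$. The rates $r_n=F(b_n)$ are independent, lie in $[0,1]$, and have mean $\frac12$ by symmetry. Thus $\mathbb E(\bar r-\frac12)^2\le1/(4N)$. The limit predicts class 1 on the top $\bar r$ fraction of values of $Z$, so its excess error is
$$\int_0^{|\bar r-1/2|}\tanh\Big(\tfrac12F^{-1}\big(\tfrac12+s\big)\Big)\,ds.$$
The integrand is at most $1$. It is also at most a constant times $s$, because $F'(0)>0$. These two bounds give the claim.

(b) The Kullback–Leibler divergence between the laws of $b$ and $b-d$ is $k(d)=\mathbb E[W(b+d)-W(b)]$. We have $k(0)=k'(0)=0$. Integration by parts and $|W'|\le\alpha$ give
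$$k''(d)=\mathbb E\,W''(b+d)=\mathbb E\big[W'(b+d)W'(b)\big]\le\alpha^2.$$
So $k(2z)\le2\alpha^2z^2$. By Pinsker's inequality, the laws of $(z+b_n)_{n\le N}$ and $(-z+b_n)_{n\le N}$ are within $\alpha\sqrt N|z|$ in total variation.

The Bayes labels at $z$ and $-z$ differ. The rule's probabilities of departing from them therefore sum to at least $(1-\alpha\sqrt N|z|)_+$. Integrating against the even density of $Z$ gives the left side of (8). Restricting that expectation to $|Z|\le1/(2\max\{1,\alpha\sqrt N\})$ gives the right side. ∎

### E. Proof of Theorem V.3

The flow commutes with a common translation, so we may assume $\bar b=0$. All constants below depend only on the task.

Write $\mu=e^{-V}$, $V_m=V(\cdot-b_m)$, and $\rho=e^{-\bar V}$. The ratio $\rho/\mu$ is bounded above and away from zero, so $C_P\le C$. With the weights $h_m$ of (3),
$$\nabla\bar V=\sum_mh_m\nabla V_m,\qquad\nabla^2\bar V=\sum_mh_m\nabla^2V_m-\operatorname{Cov}_{m\sim h}(\nabla V_m).$$
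Thus $\nabla^2\bar V$ is bounded and $\nabla\bar V=\nabla V+O(\epsilon)$. Taylor's formula gives $\mu_m/\mu=1+b_m\cdot\nabla V+O(\epsilon^2)$ uniformly on $H$, and hence $\rho/\mu=1+O(\epsilon^2)$. Consequently,
$$u_0-1=b_n\cdot\nabla\bar V+O(\epsilon^2)=-\mathcal L(b_n\cdot z)+O(\epsilon^2).\tag{11}$$

For $\varphi\in C_c^\infty$, the Poincaré inequality gives $\|\nabla\varphi\|\le\sqrt{C_P}\|\mathcal L\varphi\|$. Bochner's identity gives
$$\|\mathcal L\varphi\|^2=\|\nabla^2\varphi\|^2+\int\nabla^2\bar V(\nabla\varphi,\nabla\varphi)\,d\rho.$$
By essential self-adjointness, it follows that
$$\|\nabla\varphi\|+\|\nabla^2\varphi\|\le C\|\mathcal L\varphi\|\quad\text{whenever }\varphi,\mathcal L\varphi\in L^2(\rho).\tag{12}$$

Let $w_t$ be the mean-zero solution of $-\mathcal Lw_t=u_t-1$. It is smooth by elliptic regularity, and $\partial_tw=1-u$. Linear functions lie in $L^2(\rho)$ because $C_P<\infty$. So (11) and (12) give $\|\nabla w_0-b_n\|\le C\epsilon^2$.

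Put $\tilde Z_t=Z_t-\nabla w_t(Z_t)$. Since $u_0$ is bounded by a constant, $\mathbb E|\tilde Z_0-f^*(X)|\le C\epsilon^2$. Using $\nabla u=-uv$, we find
$$\frac{d}{dt}\tilde Z_t=(1-u)v-(\nabla^2w)\,v.$$
By Cauchy–Schwarz, (12), and (6),
$$\mathbb E\int_0^\infty\Big|\frac{d}{dt}\tilde Z_t\Big|\,dt\le C\int_0^\infty\|u_t-1\|\,\|\nabla u_t\|\,dt\le C\|u_0-1\|^2\le C\epsilon^2.$$
Finally, $\mathbb E|\tilde Z_t-Z_t|\le\|u_t\|\,\|\nabla w_t\|\to0$. Hence $\mathbb E|Z_\infty-f^*(X)|\le C\epsilon^2$. ∎

### F. Proof of Lemma V.5

Fix $n$ and put $a_m=N\mathbf 1\{m=n\}-1$, so that $\sum_ma_m=0$. Let $M$ be an independent uniform client index and $g=G+\beta_M$. Then $\rho$ is the density of $g+\delta\xi$.

We will choose a time $T$, an integer $J$, and then $\lambda\le J^{-2}$. Constants $C$ depend only on $N$, and constants $C_T$ only on $N$ and $T$. The notation $o(1)$ refers to $\delta\to0$ with $T$, $J$, and the comb fixed.

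**Step 1: A uniform Poincaré inequality.** Let $\varphi\in C_c^\infty$. Each tooth has length $1$ and weight $(1-\lambda)/N$. Each base segment has length at most $\lambda$ and weight $\lambda/N^2$. For such a piece $A$, Cauchy–Schwarz gives
$$\mathbb E\Big(\int_A|\nabla\varphi(y+\delta\xi)|\,|dy|\Big)^2\le\begin{cases}2N\|\nabla\varphi\|^2,&A\text{ a tooth},\\ N^2\lambda\|\nabla\varphi\|^2,&A\text{ a base segment}.\end{cases}\tag{13}$$
The point $g$ is joined to $o$ through its own piece and the segment $I_M+\beta_M$. Therefore
$$\mathbb E\big(\varphi(g+\delta\xi)-\varphi(o+\delta\xi)\big)^2\le4N^2\|\nabla\varphi\|^2.$$
This bounds the expected conditional variance of $\varphi(g+\delta\xi)$ given $\xi$. By the Gaussian Poincaré inequality and Jensen's inequality, the conditional mean has variance at most $\delta^2\|\nabla\varphi\|^2$. Thus $C_P\le5N^2$ for $\delta\le1$, and the flow converges by Theorem IV.1.

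**Step 2: Coordinates on the teeth.** Extend $\gamma$ slightly beyond its endpoints. Near the curve, let $\hat s(z)$ be the parameter of the nearest point. This function is smooth, and $\nabla\hat s(\gamma(s))=\gamma'(s)$. By the angle condition, it is negative on an initial part of each $I_j\setminus\{\gamma(0)\}$.

Clip $\hat s$ to $[0,1]$, multiply it by a smooth cutoff that equals $1$ near $\gamma([0,1])$ and has sufficiently small support, and translate by $\beta_m$. This gives a Lipschitz function $s_m:H\to[0,1]$ with two properties:

- it is smooth near $\gamma(s)+\beta_m$ for $0<s<1$, with value $s$ and gradient $\gamma'(s)$ at that point;
- it vanishes near every point of the comb outside tooth $m$.

**Step 3: An approximate solution.** With $k_j=(j+\frac12)\pi$, define
$$\theta(s,t)=\sum_{j=0}^{J-1}\frac2{k_j}e^{-k_j^2t}\sin(k_js).$$
Then $\partial_t\theta=\theta_{ss}$, $\theta(0,t)=\theta_s(1,t)=0$, and $|\theta_s(0,t)|\le2J$. The initial value is a partial Fourier sum of the constant $1$. So $\kappa:=\|\theta(\cdot,0)-1\|_{L^2(0,1)}$ tends to $0$ as $J\to\infty$, and
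$$\|\theta(\cdot,t)\|_{L^2(0,1)}\le e^{-2t},\qquad\int_0^\infty\|\theta_s(\cdot,t)\|^2_{L^2(0,1)}\,dt\le\tfrac12.\tag{14}$$
Set
$$\tilde u(z,t)=1+\sum_ma_m\,\theta(s_m(z),t).$$
This function and its first derivatives are bounded. For almost every $g$ they are continuous at $g$, uniformly in $t\le T$. By dominated convergence, evaluating them at $g$ in place of $g+\delta\xi$ causes an $L^2$ error of $o(1)$. The same applies to the function $\Phi$ of Step 4.

For $\varphi\in C_c^\infty$, consider the residual
$$\mathcal R(\varphi)=\int\big(\varphi\,\partial_t\tilde u+\nabla\varphi\cdot\nabla\tilde u\big)\,d\rho,$$
and put $\varphi_m(s)=\varphi(\gamma(s)+\beta_m+\delta\xi)$. Up to an error $o(1)(\|\varphi\|+\|\nabla\varphi\|)$, the residual equals
$$\frac{1-\lambda}N\sum_ma_m\,\mathbb E\int_0^1(\varphi_m\theta_{ss}+\varphi_m'\theta_s)\,ds=-\frac{1-\lambda}N\,\theta_s(0,t)\sum_ma_m\,\mathbb E\big[\varphi_m(0)-\varphi(o+\delta\xi)\big].$$
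Here we used $\sum_ma_m=0$. Each difference is taken along a single base segment, so (13) gives
$$|\mathcal R(\varphi)|\le\sigma\big(\|\varphi\|+\|\nabla\varphi\|\big),\qquad\sigma=CJ\sqrt\lambda+o(1).$$
By density, this holds on the whole form domain.

Next we compare initial values. We have $u_0(z)/N=\mathbb P(M=n\mid g+\delta\xi=z)$. The indicators of $\{M=n\}$ and $\{s_n(g+\delta\xi)>0\}$ agree except with probability at most $\lambda+o(1)$. Since conditional expectation contracts $L^2$,
$$\big\|u_0-N\mathbf 1\{s_n>0\}\big\|\le N\sqrt\lambda+o(1).$$
The function $\tilde u(\cdot,0)-N\mathbf 1\{s_n>0\}$ equals $a_m(\theta(s,0)-1)$ inside tooth $m$ and equals $1$ on the base. Hence $D=u-\tilde u$ satisfies $\|D_0\|\le C(\kappa+\sqrt\lambda)+o(1)$.

By (5), $\frac12\frac d{dt}\|D\|^2=-\|\nabla D\|^2-\mathcal R(D)$. Thus
$$\frac d{dt}\|D\|^2+\|\nabla D\|^2\le\|D\|^2+2\sigma^2,$$
and Grönwall's inequality yields
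$$\int_0^T\big(\|D\|^2+\|\nabla D\|^2\big)\,dt\le C_T(\kappa+J\sqrt\lambda)^2+o(1).\tag{15}$$

**Step 4: An almost conserved quantity.** Define
$$\Phi(z,t)=\int_0^1\theta(s,t)\,ds-\sum_m\int_0^{s_m(z)}\Big(\theta(s,t)+\frac1{a_m}\Big)\,ds.$$
At an interior point $\gamma(s)+\beta_m$ of a tooth,
$$\partial_t\Phi=-\theta_s,\qquad\nabla\Phi=-\frac{\tilde u}{a_m}\gamma'(s),\qquad\nabla\tilde u=a_m\theta_s\gamma'(s).$$
Therefore $\tilde u\,\partial_t\Phi-\nabla\tilde u\cdot\nabla\Phi=0$ there. On the base, which has weight $\lambda$, we have $\tilde u=1$, $\nabla\Phi=0$, and $|\partial_t\Phi|\le2J$. Using (14) and $J^2\lambda\le1$, we obtain
$$\int\big|\tilde u\,\partial_t\Phi-\nabla\tilde u\cdot\nabla\Phi\big|\,d\rho\le2J\lambda+o(1),\qquad\int_0^T\big(\|\partial_t\Phi\|^2+\|\nabla\Phi\|^2\big)\,dt\le C_T+o(1).$$
Insert $u=\tilde u+D$ into (10), and apply Cauchy–Schwarz and (15). This gives
$$\mathbb E\big|\Phi(Z_T,T)-\Phi(Z_0,0)\big|\le C_T(\kappa+J\sqrt\lambda)+o(1).\tag{16}$$

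**Step 5: Passage to the limit.** Let $\Phi_\infty=-\sum_ms_m/a_m$. By (14), $|\Phi(\cdot,T)-\Phi_\infty|\le Ce^{-2T}$. Also $\|\nabla\Phi_\infty\|\le1+o(1)$ and $\|u_0-1\|\le N$. We apply (10) to $\Phi_\infty$ on $[T,\infty)$, and use (6) with Step 1. Together with (16), this gives
$$\mathbb E\big|\Phi_\infty(Z_\infty)-\Phi(Z_0,0)\big|\le Ce^{-T/(5N^2)}+C_T(\kappa+J\sqrt\lambda)+o(1).\tag{17}$$

On the event $\{G=\gamma(S)\}$, the value $\Phi(Z_0,0)$ differs in mean by at most $\kappa+o(1)$ from $1-NS/(N-1)$.

The limit $Z_\infty$ has density $\rho$. So, with probability at least $1-\lambda-o(1)$, it lies within $\sqrt\delta$ of a tooth point $\gamma(S')+\beta_m$. In that case $\Phi_\infty(Z_\infty)=-S'/a_m+o(1)$, because $\Phi_\infty$ is Lipschitz.

The Lipschitz function $y\mapsto\max\{y,-(N-1)y\}$ sends $-S'/a_m$ to $S'$ for every $m$, and sends $1-NS/(N-1)$ to $\tau(S)$. Choose $T$ large, then $J$ large, and then $\lambda$ small, depending only on $N$ and $\eta$. For small $\delta$, Markov's inequality applied to (17) proves the lemma. ∎

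### G. Proof of Theorem V.6

**Step 1: Labels along the tooth.** We construct a step function $c:[0,1]\to\{1,\dots,K\}$ such that the law of $(c(S),c(\tau S))$ is within $\epsilon/4$ of $Q$. The argument is a Rokhlin tower construction.

Both branches of $\tau$ are affine and onto $[0,1]$. Hence the digits $\omega_i=\mathbf 1\{\tau^iS>1-1/N\}$ are independent Bernoulli$(1/N)$ variables. Moreover, $\tau^iS$ is uniform and independent of $\omega_0,\dots,\omega_{i-1}$.

Let $W\ge0$ be the first index at which $\nu$ consecutive ones begin, and put $U=\tau^{W+\nu}S$. The event $\{W=w\}$ depends only on the first $w+\nu$ digits, so $U$ is uniform and independent of $W$. The event $\{W\ge1\}$ has probability $1-N^{-\nu}$. On it, replacing $S$ by $\tau S$ lowers $W$ by one and leaves $U$ unchanged.

Since $Q$ has equal marginals, there is a stationary Markov chain $(\zeta_i)_{i\in\mathbb Z}$ whose consecutive pairs have law $Q$. Realize it as a measurable function of $U$, and set $c(S)=\zeta_{-W}$. Given $W\ge1$, the pair $(c(S),c(\tau S))=(\zeta_{-W},\zeta_{1-W})$ has law $Q$. Take $\nu$ large, and replace $c$ by a step function that differs from it on a set of small measure. Since $\tau$ preserves Lebesgue measure, this changes the law of the pair by at most twice that measure.

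**Step 2: A line through all the classes.** Let $B=\max_n|b_n|$. Consider the line $y\mapsto(jy-j^2/2)_{j\le K}$, projected onto $H$. At $y=k$, its unique largest coordinate is the $k$th. So the line meets every open decision cone.

Since $\dim H\ge2$, we can perturb the line so that it still meets every cone and is parallel to no $b_n-b_m$ with $n\ne m$. After a large dilation, we obtain a line $\Gamma$ containing points $q_1,\dots,q_K$ such that
$$\psi_k\ge1-\epsilon/4\quad\text{on the ball of radius }B+2\text{ about }q_k.\tag{18}$$
Let $\mathbf e$ be a unit direction of $\Gamma$, and call the coordinate along $\mathbf e$ the *height*. The lines $\Gamma+b_m$ are distinct. Choose $w\in(0,\frac13)$ such that their mutual distances exceed $3w$.

**Step 3: The comb.** Fix a small $\eta>0$, and take $\lambda$ from Lemma V.5. Choose $q_0\in\Gamma$ at least $2$ below every $q_k$, and a unit vector $\mathbf e'\perp\mathbf e$ in $H$.

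We draw a smooth curve in the strip $\Gamma+[0,w]\mathbf e'$. It starts at $q_0$ with tangent $\mathbf e$ and never goes below $q_0$. Its $\mathbf e'$-coordinate is strictly increasing, so it is injective. For each step of $c$ in turn, it travels to the unit ball about the corresponding $q_k$ and zigzags up and down inside that ball.

The travel has bounded total length, while each zigzag can be as long as we wish. So for every large $R$ there is such a curve of length $R$ with the following property. Its point at arclength $Rs$ is within $1$ of $q_{c(s)}$ whenever $s$ is farther than $\eta$ from the endpoints of the steps.

Let $o=q_0-d\,\mathbf e$ with $d>B+2B^2/w$, and let $I_j$ join $q_0$ to $o-b_j$. Each $I_j$ descends strictly from $q_0$. While it is at most $2B$ below $q_0$, its distance from $\Gamma$ is at most $2B^2/(d-B)<w$. This part of $I_j+b_m$ therefore misses the other teeth and meets tooth $m$ only at its initial point. The rest of $I_j+b_m$ lies below every tooth. The teeth are disjoint by the choice of $w$.

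Take $R\ge(d+B)/\lambda$ and scale the whole figure by $1/R$. The result is a $\lambda$-comb with $\beta_m=b_m/R$.

**Step 4: The task.** For this comb, let $X=(S,G,\xi)$, and draw $Y$ according to the Bayes logit
$$f^*(X)=R(G+\delta\xi).$$
The models $f^*+b_n$ are $R$ times the comb models. If $f_n(x,t)$ solves (4), then so does $Rf_n(x,t/R^2)$. Hence Lemma V.5 applies for small $\delta$, which proves (a). We also take $\delta$ so small that $R\sqrt\delta\le1$ and $\mathbb P(R\delta|\xi|>1)\le\eta$.

Consider the event on which the following all hold:

- the conclusion of Lemma V.5 holds for every $n$;
- $R\delta|\xi|\le1$;
- both $S$ and $\tau(S)$ are farther than $2\eta$ from the endpoints of the steps of $c$.

Its probability is $1-O(\eta)$, with a constant depending only on $N$ and $c$. We may therefore choose $\eta$ in Step 3 so that this probability is at least $1-\epsilon/4$.

On this event, $f^*(X)$ and every $f_n(X)$ are within $B+2$ of $q_{c(S)}$. Each $S'$ from Lemma V.5 lies in the same step as $\tau(S)$, farther than $\eta$ from its endpoints. So every $f_n^\infty(X)$ is within $B+2$ of $q_{c(\tau S)}$. By (18), $Y=c(S)$ with conditional probability at least $1-\epsilon/4$. Setting $Y'=c(\tau S)$, we obtain (b) from (18) and (c) from Step 1.

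**Step 5: The converse.** By (b), the pooled distribution of predicted labels is initially within $\epsilon$ of the law of $Y$. In the limit, it is within $\epsilon$ of the law of $Y'$. These two pooled distributions are equal by Theorem IV.1. Using (c) and letting $\epsilon\to0$, we see that $Q$ has equal marginals.

For $K=2$, the initial average error is at most $\epsilon$. The final average error is then at most $3\epsilon$ by Theorem V.1(a), so $\mathbb P(Y\ne Y')\le4\epsilon$. Hence $Q$ is diagonal. ∎
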